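**Optimal Boosting of Skew Learners.**

Claude

*Autonomous unpublished manuscript*

This paper determines the cost of boosting a learner whose two kinds of error are unequal. Kearns [K88, Theorem 4] showed that a *skew learner*, which accepts all the positive examples and rejects a small fraction $q$ of the negative ones, can be converted into a strong learner. Schapire [S90] did the same for weak learners, and for these the cost is now known. With advantage $\gamma$ and hypotheses of Vapnik-Chervonenkis dimension $d$, it is $\Theta(\gamma^{-2}\log\frac1\epsilon)$ calls [F95] and $\Theta((d/\gamma^2+\log\frac1\delta)/\epsilon)$ examples [LR22]. Applied to a skew learner, both bounds grow as $1/q^2$. We give a polynomial-time booster that uses

$$O\Big(\frac1q\log\frac1\epsilon\Big)\ \text{calls}\qquad\text{and}\qquad O\Big(\frac{d\log(e/q)}{q\,\epsilon}+\frac{\log(1/\delta)}{\epsilon}\Big)\ \text{examples},$$

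and we prove that both counts are optimal, including the factor $\log(e/q)$.

This is one end of a theorem covering every pair of error rates that beats guessing. The bounds for weak learners lie at the other end. After the definitions we prove the two lower bounds, then a combinatorial estimate, and then the main result, Theorem 4.

We work in the model of [K88]. The oracles POS and NEG sample unknown distributions $D^+$ and $D^-$ on the positive and negative examples of a target $c\in C$. A *strong learner* outputs a hypothesis that, with probability at least $1-\delta$, has error at most $\epsilon$ on each of the two distributions. Weak hypotheses come from a class $H$ of Vapnik-Chervonenkis dimension at most $d$, where $d\ge1$. We describe $h\in H$ by the set $g=1-h$ of points that it rejects, and write $G$ for the class of these sets. Sets are identified with their indicator functions, and measurability is assumed throughout.

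Let $0\le p<q\le1$. A *$(p,q)$-learner* receives a finite list of correctly labeled examples with nonnegative weights $w$. Let $P$ and $N$ be these weights normalized within the positive and the negative examples. The learner returns some $g\in G$ with

$$P(g)\le p\qquad\text{and}\qquad N(g)\ge q. \tag{1}$$

A condition on a class of total weight zero is dropped. The learner may toss coins, but it keeps no state between calls.

Any algorithm that achieves these error rates from POS and NEG, for all distributions and with probability $\frac12$, yields a $(p,q)$-learner. We simulate its oracles from $P$ and $N$ and rerun it until (1) holds. This takes at most two runs on average and no new examples. Thus skew learning is the case $p=0$, and weak learning is the case $p+q=1$.

Our booster needs only the following consequence of (1):

$$\sum_{x\text{ positive}}w(x)\,(g(x)-p)+\sum_{x\text{ negative}}w(x)\,(q-g(x))\le0. \tag{2}$$

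When $p+q=1$, this is the usual requirement that the weighted error rate be at most $p$. In general it is, after rescaling the weights of the two classes, the cost-sensitive guarantee of [BBC+25]. Our lower bounds hold even under (1).

Exchanging the labels replaces $(p,q)$ by $(1-q,1-p)$, so we assume $p+q\le1$. We put

$$\gamma=q-p,\qquad \tau=\frac q{\gamma^2},\qquad L=\ln\frac eq,\qquad \Delta=\tau dL .$$

We shall show that boosting takes on the order of $\tau\log\frac1\epsilon$ calls and $(\Delta+\log\frac1\delta)/\epsilon$ examples.

Two kinds of earlier bound apply here. The optimal boosters of [LR22] and [CLZ26] see only an advantage of order $\gamma$. Their worst-case bound has $d/\gamma^2$ in place of $\Delta$, which is larger by the factor $1/(qL)$.

Algorithms that exploit unequal errors are also known. The filter of [K88] for $p=0$, and confidence-rated boosting in general [SS99, A00, HW03], already need only $T=O(\tau\log\frac1\epsilon)$ calls. Bounding the dimension of their output as in [BEHW89] gives $O((dT\log T\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ examples. The main term exceeds ours by a factor of order at least $\log^2\frac1\epsilon$.

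What is new, to our knowledge, is the tight number of examples as $q\to0$, and an efficient algorithm that attains it together with the optimal number of calls. For constant $q$ we recover the sample bound of [LR22] and do not improve it.

We first show that order $\Delta/\epsilon$ examples are needed. The proof uses a random hypothesis class, as do [GKLMN19] for weak learners and [EA07] for unions of sets, where a similar logarithm appears.

**Theorem 1.** There is an absolute constant $\kappa$ with the following property. Let $\gamma\le\frac18$, $\epsilon\le\frac1{16}$, $\delta\le\frac18$ and $dL\ge\kappa\ln\frac e\gamma$. Then some class $C$ has a $(p,q)$-learner with hypotheses of dimension at most $d$, while every strong learner for $C$ needs $\Omega((\Delta+\log\frac1\delta)/\epsilon)$ examples, however often it calls the $(p,q)$-learner.

**Proof:** Put $p'=\max(0,p-\gamma)$ and $q'=q+\gamma$. Since $q\le(1+\gamma)/2$, we have $q'\le\min(2q,\frac{11}{16})$. It follows that

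$$\ln\frac1{q'}\ge\frac L6\qquad\text{and}\qquad\frac{(q'-p')^2}{q'(1-q')}\le\frac{29}\tau. \tag{3}$$

Take a domain of $k=\lfloor\Delta/400\rfloor$ points, and let $C$ consist of all its nonconstant labelings. We have $k\ge4$ if $\kappa$ is large. Let $\nu$ be the law of a random set that contains each point independently with probability $q'$. For $c\in C$, let $\nu_c$ be the same law except that the positive points of $c$ have probability $p'$.

Fix $c$, $P$ and $N$, and let $\mathcal E$ be the collection of all subsets of the domain that satisfy (1). Under $\nu_c$, the variable $N(g)$ is at most 1 and has mean $q+\gamma$, so $N(g)\ge q$ with probability at least $\gamma$. The event $P(g)\le p$ is certain if $p'=0$, and otherwise has probability at least $\gamma$ by Markov's inequality. The two events are independent, so $\nu_c(\mathcal E)\ge\gamma^2$. By the Cauchy-Schwarz inequality and (3),

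$$\gamma^4\le\nu(\mathcal E)\;\mathbf E_\nu\Big[\Big(\frac{d\nu_c}{d\nu}\Big)^2\Big]\le\nu(\mathcal E)\Big(1+\frac{(q'-p')^2}{q'(1-q')}\Big)^k\le\nu(\mathcal E)\,e^{29k/\tau}.$$

Let $G$ consist of $M=\lceil2k^2\gamma^{-4}e^{29k/\tau}\rceil$ independent draws from $\nu$. Then $G$ misses a given $\mathcal E$ with probability at most $e^{-2k^2}$. Each $\mathcal E$ is defined by at most two linear threshold functions on $\{0,1\}^k$, and there are at most $2^{k^2}$ such functions [M71]. So, except with probability $(2/e)^{2k^2}<\frac12$, the class $G$ meets every $\mathcal E$.

If $G$ shatters $d+1$ points, then the $d+1$ subsets of these points of size $d$ are contained in $d+1$ different draws. This has probability at most $(kMq'^d)^{d+1}$. Using (3), $29k/\tau\le dL/12$ and $k\le dL/\gamma^2$, we get

$$kMq'^d\le3(dL)^3\gamma^{-10}e^{-dL/12}\le\tfrac12$$

for large $\kappa$. Hence some $G$ has dimension at most $d$ and meets every $\mathcal E$. Our learner returns the first member of this $G$ that satisfies (1). Its answer depends only on the query, so it reveals nothing about the target.

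The rest is the argument of [EHKV89], adapted to two oracles. Fix one positive point and one negative point, each with mass $1-8\epsilon$ in its distribution. Form $J$ pairs from the other points. In each pair choose at random which point is positive and which is negative, and give each mass $8\epsilon/J$ in its distribution.

After $n$ draws, the expected number of pairs seen is at most $8\epsilon n$. Let $Z\le16\epsilon$ be the contribution of the pairs to the sum of the two errors. An unseen pair contributes $8\epsilon/J$ in expectation. So if $n\le J/(16\epsilon)$, then $\mathbf EZ\ge4\epsilon$, and $Z>2\epsilon$ with probability at least $\frac17>\delta$. Taking $J=\lfloor(k-2)/2\rfloor$ gives $n=\Omega(\Delta/\epsilon)$.

Now take $J=1$. The pair is unseen with probability at least $e^{-16\epsilon n}$, and in that case the learner fails at least half the time. This gives $n\ge\ln(\frac1{2\delta})/(16\epsilon)$. ♠

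For skew learners, the condition on $d$ says only that $d$ exceeds a constant. For weak learners it is the condition $d=\Omega(\log\frac1\gamma)$ of [LR22].

Next we count calls. A *black-box booster* is told $p,q,d,\epsilon,\delta$, but not $C$ or $H$. The number of examples it draws is bounded by some function of these five parameters. It calls the learner on weighted lists of its examples, may read the entire truth tables of the answers, and outputs any function on the domain. The next proof adapts Freund's lower bound [F95] to unequal errors.

**Theorem 2.** Let $\gamma\le\frac18$, $\epsilon\le\frac1{16}$ and $\delta\le\frac18$, and let $d$ be large enough in terms of $p,q,\epsilon$. Then every black-box booster makes at least $\frac\tau{192}\ln\frac1{8\epsilon}$ calls in the worst case.

**Proof:** Suppose that $T<\frac\tau{192}\ln\frac1{8\epsilon}$ calls suffice. The domain consists of $J$ pairs. The target $c$ makes one randomly chosen point of each pair positive, and $D^+$ and $D^-$ are uniform. Draw a list of $R=10T^2+1$ independent sets from the law $\nu_c$ defined above. Choose $\omega>0$ with $2Te^{-2\gamma^2/\omega}\le\frac1{10}$.

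On each call the learner picks a random set from the list. It corrects this set on the at most $2/\omega$ points of weight more than $\omega$ under $P$ or $N$. It returns the result if (1) holds, and otherwise returns the set of all negative points. On any $s$ points the possible answers have at most $R(s+1)^{2/\omega}+1$ traces. Their dimension is therefore bounded independently of $J$, and so is the booster's sample size $n$.

Compare this with an ideal run, in which each call uses a fresh set from $\nu_c$ and always returns its corrected version. By Hoeffding's inequality, such an answer violates (1) with probability at most $2e^{-2\gamma^2/\omega}$. The real learner picks some list entry twice with probability at most $\frac1{20}$. So the two runs can be coupled to agree with probability at least $\frac34$.

In the ideal run, reveal to the booster all $T$ sets and the labels of the $n$ random pairs from which its examples come. The labelings of the other pairs are then conditionally independent. The only evidence about each consists of its $2T$ membership bits. Let

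$$B=\sqrt{p'q'}+\sqrt{(1-p')(1-q')}.$$

Then $1-B$ is at most half the ratio in (3), so $1-B\le15/\tau$. Also $B\ge\frac5{16}$, and hence $B\ge e^{-48/\tau}$. The two possible laws of the $2T$ bits have Hellinger affinity $B^{2T}$. By Le Cam's inequality, the best guess at the labeling of a pair therefore errs with probability

$$\epsilon^*\ge\tfrac14B^{4T}\ge\tfrac14e^{-192T/\tau}>2\epsilon .$$

Let $J\to\infty$. The smaller of the two posterior probabilities, averaged over the unseen pairs, converges to $\epsilon^*$. By conditional independence, the output errs on more than $2\epsilon J$ pairs with probability tending to 1. In that case one of its two errors exceeds $\epsilon$. So for large $J$ the real run fails with probability more than $\frac12$, and the same is true for some fixed target and list. ♠

We turn to the upper bound. The filter of [K88] outputs a conjunction, whose complexity grows with every round. We shall use *averages* instead, meaning convex combinations of members of $G$. The next theorem says that averages can separate only $O(\Delta)$ points in all ways across a gap lying below $q$, however many terms they have. It is a relative deviation estimate in the spirit of [LLS01].

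**Theorem 3.** Let $0\le u\le q-\gamma/4$. Suppose that for every $I\subseteq\{1,\dots,k\}$ some average $f$ has $f(x_i)\ge u+\gamma/4$ for $i\in I$ and $f(x_i)\le u$ for $i\notin I$. Then $k\le\kappa_0\Delta$, where $\kappa_0$ is an absolute constant.

**Proof:** Write $|g|=\sum_ig(x_i)$, and let $\sigma_1,\dots,\sigma_k$ be independent random signs. For $j\ge0$, let $Y_j$ be the maximum of 0 and of the sums $\sum_i\sigma_ig(x_i)$ over $g\in G$ with $|g|\le2^jqk$.

By Haussler's theorem [H95], a family of traces of $G$ with pairwise Hamming distances at least $\rho k$ has at most $e(d+1)(2e/\rho)^d$ members. So the logarithm of the covering number at Euclidean radius $t\le\sqrt k$ is $O(d\ln(ek/t^2))$. With $s=\min(k,2^jqk)$, Dudley's entropy integral [D67] gives

$$\mathbf EY_j=O\Big(\int_0^{\sqrt s}\sqrt{d\ln(ek/t^2)}\,dt\Big)=O\Big(\sqrt{sd\ln(ek/s)}\Big)=O\Big(\sqrt{2^jqkdL}\Big).$$

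Thus $\sum_j2^{-j}Y_j$ has mean $O(\sqrt{qkdL})$. By Markov's inequality it is at most $\kappa_1\sqrt{qkdL}$ with probability at least $\frac34$, for an absolute constant $\kappa_1$. Fix signs for which this holds and at least half of the signs are positive.

For $g\in G$, the least $j\ge0$ with $|g|\le2^jqk$ satisfies $2^jqk\le2(qk+|g|)$. Hence

$$\sum_i\sigma_ig(x_i)\le2\kappa_1\sqrt{\frac{dL}{qk}}\;(qk+|g|).$$

Let $\beta=\gamma/(32q)$ and $\kappa_0=(64\kappa_1)^2$. If $k>\kappa_0\Delta$, the right side is at most $\beta(qk+|g|)$, so

$$\sum_i(\sigma_i-\beta)\,g(x_i)\le\beta qk=\frac{\gamma k}{32}.$$

This inequality is linear in $g$, so it holds for every average as well. But the average $f$ belonging to $I=\{i:\sigma_i=1\}$ has

$$\sum_i(\sigma_i-\beta)f(x_i)\ge\frac k2\Big[(1-\beta)\Big(u+\frac\gamma4\Big)-(1+\beta)u\Big]\ge\frac k2\Big[\frac\gamma4-2\beta q\Big]=\frac{3\gamma k}{32},$$

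a contradiction. ♠

We can now describe the algorithm SOFT-FILTER. Set

$$K=\Big\lceil\kappa_0\Delta+\ln\frac6\delta\Big\rceil,\qquad n=\Big\lceil\frac{48e^{11}K}\epsilon\Big\rceil,\qquad T=\Big\lceil128\,\tau\ln\frac{2n}K\Big\rceil,\qquad\eta=\frac\gamma{16q}.$$

One *run* draws $n$ positive and $n$ negative examples and gives each weight 1. In round $t=1,\dots,T$ it calls the learner on the weighted examples and obtains $g_t$. It then multiplies the weight of each positive $x$ by $1+\eta(g_t(x)-p)$, and that of each negative $x$ by $1+\eta(q-g_t(x))$. At the end it forms $f=\frac1T\sum_tg_t$, and its hypothesis rejects $x$ exactly when $f(x)\ge p+\gamma/2$.

SOFT-FILTER makes three independent runs and outputs the majority vote of their hypotheses. The update is of the multiplicative kind used in [FS97]. For a skew learner, a rejected negative example loses at most one sixteenth of its weight, whereas the filter of [K88] discards it.

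**Theorem 4.** Let $0<\epsilon,\delta\le\frac12$. Suppose $C$ has a $(p,q)$-learner, or merely a learner satisfying (2), with hypotheses of dimension at most $d$. Then SOFT-FILTER strongly learns $C$ with

$$O\Big(\frac q{(q-p)^2}\log\frac1\epsilon\Big)\ \text{calls}\qquad\text{and}\qquad O\Big(\frac{d\,q\log(e/q)}{(q-p)^2\,\epsilon}+\frac{\log(1/\delta)}\epsilon\Big)\ \text{examples}.$$

Apart from the calls, it performs $O(nT)$ hypothesis evaluations and arithmetic operations.

**Proof:** The resource bounds are immediate from the parameters. The error analysis has three steps. The second uses the short ghost sample of Høgsgaard [H26]. The third extends to our hypotheses the moment bound of Rawal and Zhivotovskiy [RZ26] on the overlap of two error sets. That bound was proved for the majority of three consistent hypotheses, a rule studied in [AHLZ24].

*Step 1: the sample.* Call a positive point *safe* for an average $f$ if $f(x)\le p+\gamma/4$, and a negative point safe if $f(x)\ge q-\gamma/4$. Call a point *wrong* for $f$ if thresholding $f$ at $p+\gamma/2$ misclassifies it. We claim that a run leaves at most $K$ of its examples unsafe.

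By (2), the total weight never increases, so it stays at most $2n$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, and both $(g_t-p)^2$ and $(q-g_t)^2$ are at most $g_t+q$. So the logarithm of the final weight of $x$ is at least

$$T\big[\eta(f(x)-p)-\eta^2(f(x)+q)\big]\qquad\text{or}\qquad T\big[\eta(q-f(x))-\eta^2(f(x)+q)\big],$$

according as $x$ is positive or negative. The first expression increases with $f(x)$ and the second decreases. For an unsafe point, the relevant one is therefore at least $T(\eta\gamma/4-2\eta^2q)=T/(128\tau)$. Each unsafe example thus has weight at least $2n/K$, which proves the claim.

*Step 2: the error inside a fixed set.* Let $\mu$ be either $D^+$ or $D^-$, and let $E$ be the random set of points of that class that are wrong after one run. Put $r=16K$ and $\alpha=r/n\le1$, and write $\|X\|_r=(\mathbf E|X|^r)^{1/r}$. We claim that if $\alpha\le a\le1$ and $A$ is a fixed set with $\mu(A)\le a$, then

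$$\|\mu(E\cap A)\|_r\le e^6\alpha\,(a/\alpha)^{1/8}. \tag{4}$$

Append $r$ fresh draws from $\mu$ to the $n$ draws from $\mu$ used by the run. Then $\mathbf E[\mu(E\cap A)^r]$ is the probability that all the fresh points lie in $E\cap A$.

Let $U$ be the set of those positions, among all $n+r$, whose points lie in $A$. Call $I\subseteq U$ *admissible* if some average is wrong on all of $I$ and safe on all but at most $K$ positions of $U\setminus I$. By Step 1, if all the fresh points lie in $E\cap A$, then their positions form an admissible set. The $n+r$ points are exchangeable, so

$$\mathbf E[\mu(E\cap A)^r]\le\frac{\mathbf E[\text{number of admissible sets}]}{\binom{n+r}r}.$$

Let $\Phi=\sum_{i\le K}\binom{|U|}i$. There are at most $\Phi$ choices for the set $V$ of exceptional positions. Fix $V$, and consider the sets $I\subseteq U\setminus V$ for which some average is wrong on $I$ and safe on the rest of $U\setminus V$. Any set of positions shattered by this family satisfies the hypothesis of Theorem 3, with $u=p+\gamma/4$ if $\mu=D^+$ and with $u=p+\gamma/2$ if $\mu=D^-$. So the family has dimension at most $K$, and by Sauer's lemma it has at most $\Phi$ members.

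Hence there are at most $\Phi^2$ admissible sets. For $\lambda=\alpha/a\le1$ we have $\Phi\le\lambda^{-K}(1+\lambda)^{|U|}$. Since $|U|$ is binomial and $(1+\lambda)^2\le1+3\lambda$,

$$\mathbf E\,\Phi^2\le\lambda^{-2K}(1+3\lambda a)^{n+r}\le(a/\alpha)^{r/8}e^{6r}.$$

Dividing by $\binom{n+r}r\ge\alpha^{-r}$ gives (4).

*Step 3: the overlap of two runs.* Let $E'$ be an independent copy of $E$, and let $\ell=r/2$. We claim that

$$M:=\mathbf E[\mu(E\cap E')^\ell]\le(e^{10}\alpha)^\ell. \tag{5}$$

Let $\pi(x_1,\dots,x_\ell)$ be the probability that $x_1,\dots,x_\ell$ all lie in $E$. Then $M=\int\pi^2\,d\mu^\ell$, and we may assume $M>0$. Independently of $E$, draw $(x_1,\dots,x_\ell)$ with density $\pi^2/M$ relative to $\mu^\ell$. Let $\varphi_j$ be the conditional density of $x_j$ given $x_1,\dots,x_{j-1}$, so that $\prod_j\varphi_j(x_j)=\pi^2/M$. Define

$$\xi_j=\mathbf 1[x_j\in E]\,(\alpha\varphi_j(x_j))^{-1/2},\qquad b_j=\mathbf E\big[\xi_j^{3/2}\;\big|\;E,x_1,\dots,x_{j-1}\big].$$

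Averaging first over $E$ shows that

$$\mathbf E\prod_j\xi_j=\mathbf E\Big[\pi\cdot\alpha^{-\ell/2}(\pi^2/M)^{-1/2}\Big]=(M/\alpha^\ell)^{1/2}. \tag{6}$$

To bound $b_j$, fix $x_1,\dots,x_{j-1}$ and let $A_v=\{x:\alpha\varphi_j(x)>v^4\}$. Then

$$b_j=\frac1\alpha\int_E(\alpha\varphi_j)^{1/4}\,d\mu=\frac1\alpha\int_0^\infty\mu(E\cap A_v)\,dv .$$

The sets $A_v$ do not depend on $E$, and $\mu(A_v)\le\alpha v^{-4}$ by Markov's inequality. For $v\ge1$ we use this bound directly. For $v<1$ we apply (4) with $a=\min(1,\alpha v^{-4})$. Minkowski's inequality gives

$$\|b_j\|_r\le\int_0^1e^6v^{-1/2}\,dv+\int_1^\infty v^{-4}\,dv\le e^7 .$$

This holds for every choice of $x_1,\dots,x_{j-1}$, and so also without conditioning.

Taking conditional expectations for $j=\ell,\dots,1$ in turn shows that $\mathbf E\prod_j(\xi_j^{3/2}/b_j)\le1$, where $0/0$ is read as 0. Two applications of Hölder's inequality now give

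$$\mathbf E\prod_j\xi_j\le\Big(\mathbf E\prod_j\frac{\xi_j^{3/2}}{b_j}\Big)^{2/3}\Big(\mathbf E\prod_jb_j^2\Big)^{1/3}\le\prod_j\|b_j\|_{2\ell}^{2/3}\le e^{14\ell/3}.$$

Together with (6), this proves (5).

By (5) and Markov's inequality, $\mu(E\cap E')>e^{11}\alpha$ with probability at most $e^{-\ell}\le\delta/6$. The majority errs only where two of the runs err. There are three pairs of runs and two choices of $\mu$. So with probability at least $1-\delta$, both errors are at most $3e^{11}\alpha\le\epsilon$. ♠

The proof uses $H$ only through Theorem 3. For a particular $H$, we may therefore replace $\Delta$ by the largest $k$ that satisfies the hypothesis of that theorem at either of the two values of $u$ in Step 2. This is an analogue, for unequal errors, of the class-dependent bound in [CLZ26]. The algorithm also preserves one-sided error: if no weak hypothesis rejects a positive point of the target, then neither does the output.

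As an application, suppose that the target is an intersection of $k\ge2$ members of $H$. For any weighted sample, one of these members rejects no positive example and at least $1/k$ of the negative weight. So if the traces of $H$ on a sample can be listed in polynomial time, each with a hypothesis realizing it, we have a polynomial-time $(0,1/k)$-learner. Theorem 4 then learns the intersection in polynomial time from

$$O\Big(\frac{dk\log k+\log(1/\delta)}\epsilon\Big)$$

examples, without ever finding a consistent intersection of $k$ members.

This covers intersections of $k$ halfspaces in any fixed dimension, with $k$ part of the input. From dimension four on, these intersections shatter $\Omega(k\log k)$ points [CMK19], so the last part of the proof of Theorem 1 shows that no algorithm does better, efficient or not. The best earlier polynomial-time bound that we know with this dependence on $\epsilon$ combines the set cover algorithm of [BG95] with the voting scheme of [H16]. It has $k\log^2k$ in place of $k\log k$.

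We end with two questions that our methods do not answer. The first concerns a skew learner that may choose, on each call, the side on which it makes no error. Its hypotheses combine into a decision list, to which Theorem 3 does not apply, and we do not know whether both bounds of Theorem 4 survive. The second, raised in [BHKT24], measures a weak learner by its own sample size $m$ instead of by $d$, and asks whether an efficient booster can reach constant error from $O(m/\gamma)$ examples.
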